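# Inexact Riemannian training on pure quantum data: short circuits always exist, but finding them from oracles is PPAD-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Riemannian gradient descent on the unitary group can train a quantum model without measurements, but its known circuits grow exponentially with the number of iterations. We ask whether this growth persists when every iteration may make an inverse-polynomial error. For pure training states, arbitrary bounded observables and any smooth loss of their expectation values, we prove that some such inexact run is always implemented by a measurement-free circuit of polynomial size. The circuit uses ancillas and controlled access to the observables and to the preparation of the data. Its parameters form a Brouwer fixed point of a map that a quantum computer can evaluate efficiently. We then show that a fixed-point search is unavoidable. Suppose that a polynomial-time quantum algorithm, accessing the problem through oracles, can output a circuit reproducing the final states of some inexact run. Then all of PPAD is solvable in quantum polynomial time. This holds already for linear losses with full-batch updates, and for algorithms that measure freely.

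## I. Introduction

Srimahajariyapong et al. [1] recently proposed training a quantum model by compiling Riemannian gradient descent on the full unitary group [2] into one circuit. When the loss is linear in expectation values, that circuit can be written down in advance, so no classical optimizer is needed. Each iteration, however, calls the previous one many times. Their bound for $K$ iterations on $N$ samples at precision $\varepsilon$ is $(N/\varepsilon)^{O(K)}e^{O(K^2)}$ oracle calls.

Exponential growth in $K$ also limits double-bracket algorithms [3,4] and quantum gradient descent on amplitudes [5]. Quantum dynamic programming moves it from depth to width [6]. Amplitude amplification of a postselected training path costs the inverse square root of a probability that can be exponentially small [7].

For exact trajectories the growth is necessary. Take one uniform input state, with minus the projector on a marked item as observable. A step of size $s$ changes the angle between the state and the unmarked subspace from $\theta$ to $\theta+s\sin\theta\cos\theta$. Thus $O(n/s)$ steps search $2^n$ items [8], which requires $\Omega(2^{n/2})$ queries [9].

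Like the algorithms of nonlinear quantum mechanics [10], this example depends on an exponentially small amplitude. The usual descent estimate does not, since it survives a small error in every step. We therefore ask: *can gradient descent with small errors be compiled at polynomial cost?*

For pure training data the answer has two parts.

1. **A polynomial-size circuit always exists** (Theorem 1). The loss may be nonlinear and the observables need not commute. We assume no gap, overlap, stability or low-dimensional invariant subspace.
2. **Finding such a circuit from oracles is PPAD-hard** (Theorem 2), even for the linear losses of Ref. [1]. PPAD is the class of search problems for which Brouwer fixed points and two-player Nash equilibria are complete [11,12].

Noise is known to permit efficient quantum algorithms for certain dissipative nonlinear differential equations whose noiseless versions are PP-hard [13]. That noise is random, whereas here the compiler chooses the errors. PPAD also appears in the complexity of classical gradient descent [14], where the difficulty lies in exponentially many iterations. All runs in this paper have polynomially many.

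## II. Framework

A training problem consists of $n$-qubit pure states $\rho_i=|\psi_i\rangle\langle\psi_i|$, observables with $\|O_i\|\le1$, an initial unitary $U_0$, and functions $f_i:\mathbb R\to\mathbb R$, for $i=1,\dots,N$. We assume that $|f_i'|\le1$ and that $f_i'$ is $L$-Lipschitz and efficiently computable. The loss and its Riemannian gradient are [1]

$$
\mathcal L(U)=\frac1N\sum_i f_i(\ell_i(U)),\qquad \ell_i(U)=\mathrm{Tr}[U\rho_iU^\dagger O_i],
$$

$$
G(U)=\frac1N\sum_i f_i'(\ell_i(U))\,[O_i,U\rho_iU^\dagger].
$$

Here $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The step size is $s\in(0,1]$.

**Definition 1 (Inexact run).** An *$\varepsilon$-run* is a sequence of unitaries $U_0,\dots,U_K$ such that

$$
\|U_{k+1}-e^{-sG(U_k)}U_k\|\le\varepsilon\qquad\text{for all }k<K.
$$

Circuits may use ancillas and the following oracles, together with their inverses and controlled versions:

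- the evolutions $e^{-itO_i}$;
- unitaries preparing the states $\psi_i$;
- the initial unitary $U_0$.

These oracles simulate those of Ref. [1]. The size of a circuit is the length of its binary description.

**Definition 2 (Compilation).** A circuit *$\varepsilon$-compiles* $K$ training steps if there is an $\varepsilon$-run for which, on every input $\rho_i$, the circuit's output is within trace distance $\varepsilon$ of $U_K\rho_iU_K^\dagger$.

This is a weak requirement. The compiler chooses the run, and only the final outputs on the training states are compared. The lower bound uses this definition, and the upper bound achieves more.

## III. Description of the compiled algorithm

### A. A gradient step as a linear map

For a matrix $X$ with columns $x_1,\dots,x_N$, put

$$
Z(X)=(x_1,\dots,x_N,\,O_1x_1,\dots,O_Nx_N).
$$

Let $\mathfrak B$ be the set of positive semidefinite $2N\times2N$ matrices of trace at most $8N$. For $M\in\mathfrak B$ define

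$$
C(M)=\frac1N\begin{pmatrix}0&-\Delta\\ \Delta&0\end{pmatrix},\qquad
\Delta=\mathrm{diag}\big(f_i'(\mathrm{Re}\,M_{i,N+i})\big).
$$

Let $A(M)$ be the linear map sending $X$ to the first $N$ columns of $Z(X)e^{-sC(M)M}$.

Write $\Psi=(\psi_1,\dots,\psi_N)$. If $X=U\Psi$ and $M=Z^\dagger Z$, then $G(U)=ZC(M)Z^\dagger$. The identity

$$
e^{-sZCZ^\dagger}Z=Ze^{-sCZ^\dagger Z}\tag{1}
$$

then shows that $A(M)X$ is the exact update. Training therefore becomes linear once its Gram matrices $\mathbf M=(M_0,\dots,M_{K-1})$ have been guessed.

### B. Filtering the unstable directions

Products of the maps $A_k=A(M_k)$ can have exponentially large norm. Before each step we damp the directions that later steps would amplify too much. Fix $\mu\in(0,1]$ and define, backwards in time,

$$
Q_K=\mu^2,\qquad P_k=Q_k(1+Q_k)^{-1},\qquad Q_k=\mu^2+A_k^\dagger P_{k+1}A_k.\tag{2}
$$

This is a Riccati recursion of linear-quadratic control [15]. Forwards in time, set

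$$
F_k=(1-P_k)^{1/2},\qquad Y_0=U_0\Psi,\qquad X_k=F_kY_k,\qquad Y_{k+1}=A_kX_k.\tag{3}
$$

The filtered evolution amplifies no vector by more than $O(1/\mu)$. All the $X_k$ can thus be obtained from one well-conditioned linear system, as in quantum algorithms for differential equations [16]. At the same time, the filters barely change any trajectory whose norm stays bounded.

### C. Summary of the algorithm

1. Choose $\mathbf M\in\mathfrak B^K$ and block-encode the matrices $Z_k=Z(X_k)$.
2. Form the anti-Hermitian operators $\hat G_k=Z_kC(M_k)Z_k^\dagger$.
3. Apply $U_0$ and then $e^{-s\hat G_0},\dots,e^{-s\hat G_{K-1}}$. This is the circuit $\mathcal C(\mathbf M)$.
4. Require the guess to be consistent, $\mathbf M\approx\Phi(\mathbf M)$, where

$$
\Phi(\mathbf M)_k=\frac{Z_k^\dagger Z_k}{\max\{1,\|Z_k\|_2^2/(8N)\}}.
$$

The filter at step $k$ depends on the later guesses, so the consistency condition couples all times.

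**Theorem 1 (Short circuits exist).** Consider any problem with pure data and oracles as in Section II. For $\varepsilon\in(0,1)$ take $\mu=c_0\varepsilon/((1+L)\sqrt N K^{3/2})$, where $c_0$ is a small absolute constant.

(a) The circuit $\mathcal C(\mathbf M)$ is measurement-free, has size $\mathrm{poly}(n,N,K,L,1/\varepsilon)$, and is efficiently generated from $\mathbf M$. The map $\Phi$ has a polynomial Lipschitz constant and can be estimated to inverse-polynomial precision in quantum polynomial time.

(b) If $\|\Phi(\mathbf M)_k-M_k\|\le\mu$ for all $k$, then $U_{k+1}=e^{-s\hat G_k}U_k$ is an $\varepsilon$-run. The circuit implements $U_K$ to error $\varepsilon$ on all inputs, and its prefixes implement the earlier iterates.

(c) The map $\Phi$ has a fixed point. It can be chosen so that every $U_k$ commutes with every operator that commutes with all $\rho_i$, all $O_i$ and $U_0$.

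The proof is in Appendix A. Part (c) preserves the symmetry inheritance of Ref. [1].

## IV. Properties and scaling

### A. Convergence guarantees

The run in Theorem 1 may end far from the exact run. It nevertheless enjoys every guarantee that holds for all $\varepsilon$-runs.

**Corollary 1.** For every problem as in Section II and every $\zeta\in(0,1)$, there is a unitary $U$ with

$$
\mathcal L(U)\le\mathcal L(U_0),\qquad \|G(U)\|_2\le\zeta,
$$

that is implemented to error $\zeta$ by a measurement-free circuit of size $\mathrm{poly}(n,N,L,1/\zeta)$. If the Polyak–Łojasiewicz inequality $\frac12\|G\|_2^2\ge\lambda(\mathcal L-\mathcal L_*)$ holds throughout $\{\mathcal L\le\mathcal L(U_0)\}$, then $\mathcal L(U)\le\mathcal L_*+\zeta^2/(2\lambda)$.

### B. Hardness of compilation

Theorem 1 reduces compilation to a Brouwer problem in $4N^2K$ real variables. The next result applies to every oracle-based method, whatever family of circuits it uses.

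**Theorem 2 (Short circuits are hard to find).** Consider problems with pure data, linear loss $f_i(\ell)=\ell$ and $U_0=1$. Suppose a quantum algorithm, given their oracles, runs in time $\mathrm{poly}(n,N,K,1/s,1/\varepsilon)$ and with probability at least $2/3$ outputs a circuit that $\varepsilon$-compiles $K$ steps. Then every problem in PPAD can be solved in quantum polynomial time.

The algorithm may measure and use classical feedback. The protocol of Ref. [1] is more restricted, since its circuit is fixed before any oracle is called.

**Corollary 2.** Unless PPAD has polynomial-size quantum circuits, no polynomial-size family of oracle circuits depending only on $(n,N,K,s,\varepsilon)$ can $\varepsilon$-compile all the problems of Theorem 2.

## V. A hard learning task

We outline the construction here and prove its properties in Appendices B–D.

Fix a game with $m$ strategies. A quantum register carries $T$ commuting labels, each with $m$ values, in a hidden basis. In round $t$ the training dynamics records the current distribution of label $t$ and treats it as a mixed strategy. It then suppresses the label values that would be profitable deviations.

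If the strategy is not an equilibrium, some value is suppressed while a noticeable part of the state is spared. After $T$ such rounds the register lies in a subspace of exponentially small relative dimension, and no short circuit can prepare a state there. A short circuit must therefore follow a run that recorded an equilibrium, and the record can be read from its output.

This feedback is nonlinear, while the loss must be linear. The nonlinearity is supplied by unitarity: the normalization of the model's outputs enforces quadratic equations that compute the feedback.

## VI. Discussion

For pure data, exponential depth is not needed to represent the outcome of inexact Riemannian training. Unless PPAD is easy for quantum computers, however, no general oracle-based procedure finds the short circuit efficiently.

These results have several limits.

- The polynomials are large and have not been optimized.
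- Theorem 1 uses stronger oracles than Ref. [1] and does not cover mixed data.
- Since $\Phi$ is evaluated by a quantum computer, we do not claim that compilation belongs to PPAD.
- Theorem 2 is a worst-case statement about oracle-based compilers that return a reusable circuit. It does not assert hardness for the phase-classification or unitary-learning examples of Ref. [1], or for reaching a low loss by another optimizer.

Theorem 1 also suggests a route to efficient algorithms: identify the learning tasks for which $\Phi$ has a fixed point that is easy to find.

---

## Appendix A: Existence of short circuits

We regard $A_k$, $P_k$ and $F_k$ as operators on matrices with the Hilbert–Schmidt norm. Since $\|C(M)\|\le1/N$ and $\|M\|\le8N$, we have $\|A_k\|\le a:=\sqrt2\,e^8$.

### 1. The filter

**Lemma 1.** Start the recursion (3) at any time $k$ from any $Y_k$. Then

$$
\|X_k-Y_k\|_2^2\le\langle Y_k,P_kY_k\rangle=\mu^2\sum_{j=k}^K\|X_j\|_2^2\le\|Y_k\|_2^2.\tag{4}
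$$

Moreover, $(2+a^2)^{-1}\le1-P_k\le1$, and $P_k$ is the first diagonal block of $\mu^2(D_kD_k^\dagger+\mu^2)^{-1}$. Here $D_k$ is block bidiagonal, with identities on the diagonal and $-A_k,\dots,-A_{K-1}$ below it.

*Proof.* By induction, $0\le P_k\le1$ and $0\le Q_k\le1+a^2$. This gives the bounds on $1-P_k=(1+Q_k)^{-1}$. Since $P_k=F_kQ_kF_k$,

$$
\langle Y_k,P_kY_k\rangle=\langle X_k,Q_kX_k\rangle=\mu^2\|X_k\|_2^2+\langle Y_{k+1},P_{k+1}Y_{k+1}\rangle,
$$

where the last term is absent for $k=K$. Summing gives the equality in (4). The two inequalities follow from $(1-F_k)^2\le1-F_k^2=P_k\le1$.

For the last claim, note that

$$
\min_X\big(\|X-Y\|_2^2+\langle X,Q_kX\rangle\big)=\langle Y,P_kY\rangle.
$$

Backward induction then gives

$$
\langle Y,P_kY\rangle=\min_{\mathbf X}\big(\|D_k\mathbf X-\mathbf Y\|_2^2+\mu^2\|\mathbf X\|_2^2\big),\qquad \mathbf Y=(Y,0,\dots,0).
$$

This least-squares problem has value $\mu^2\langle\mathbf Y,(D_kD_k^\dagger+\mu^2)^{-1}\mathbf Y\rangle$. ∎

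### 2. Proof of Theorem 1

*Part (a).* Call a matrix *accessible* if it has a block-encoding of polynomial size and normalization, to any inverse-polynomial error. By Ref. [17], accessibility is preserved by the following operations:

- adjoints, and products of a constant number of factors;
- sums and block matrices with polynomially many terms and polynomially bounded coefficients;
- inversion, when the inverse has polynomial norm;
- square roots of matrices bounded below by a positive constant.

The same reference block-encodes $O_i$ from controlled $e^{\pm iO_i/2}$. It also implements the exponential of an accessible anti-Hermitian matrix without measurement.

The matrices $e^{-sC(M_k)M_k}$ are computed classically, so $Y_0$ and the $A_k$ are accessible. By Lemma 1, each $F_k$ is obtained from the $A_j$ by one inversion and one square root.

The sequence $(X_0,\dots,X_K)$ solves the block-bidiagonal system

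$$
X_0=F_0Y_0,\qquad X_{k+1}-F_{k+1}A_kX_k=0.
$$

For $j>k$, the $(j,k)$ block of its inverse is $F_jA_{j-1}\cdots F_{k+1}A_k$, which has norm at most $a/\mu$ by (4). Hence $X_k$, $Z_k$ and $\hat G_k$ are accessible.

The nesting depth of these operations does not depend on $K$. The circuit therefore has polynomial size, even when each exponential is implemented to error $\varepsilon/K$. Hadamard tests estimate $Z_k^\dagger Z_k$. Every operation used has a polynomial Lipschitz constant on the stated range, so $\Phi$ has one too.

*Part (b).* Suppose that $\|X_k\|_2\le2\sqrt N$. Then $\|Z_k\|_2^2\le8N$, so $\Phi(\mathbf M)_k=Z_k^\dagger Z_k$. By (1),

$$
\|Y_{k+1}-e^{-s\hat G_k}X_k\|_2\le\|Z_k\|_2\,\big\|e^{-sC(M_k)M_k}-e^{-sC(M_k)Z_k^\dagger Z_k}\big\|\le2a\mu.\tag{5}
$$

Since $e^{-s\hat G_k}$ is unitary and $F_{k+1}$ is a contraction, $\|X_{k+1}\|_2\le\|X_k\|_2+2a\mu$. We have $\|X_0\|_2\le\sqrt N$ and $2a\mu K\le1$, so the supposition holds for all $k$ by induction.

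Equation (4) now gives $\|X_k-Y_k\|_2\le2\mu\sqrt{N(K+1)}$. These errors and those in (5) are propagated by the fixed unitaries $e^{-s\hat G_k}$, so they only add:

$$
\|U_k\Psi-X_k\|_2\le\varrho,\qquad \varrho=O(\mu\sqrt NK^{3/2})\le1.
$$

For the $i$th column $x_i$ of $X_k$, it follows that

$$
\|x_ix_i^\dagger-U_k\rho_iU_k^\dagger\|\le3\varrho,\qquad |(M_k)_{i,N+i}-\ell_i(U_k)|\le\mu+3\varrho.
$$

Therefore $\|\hat G_k-G(U_k)\|\le6\varrho+2L(\mu+3\varrho)\le\varepsilon$ for small $c_0$. The exponential is 1-Lipschitz on anti-Hermitian matrices, so $(U_k)$ is an $\varepsilon$-run.

*Part (c).* Let $\mathfrak S$ be the set of operators commuting with all $\rho_i$, all $O_i$ and $U_0$. It is closed under adjoints, and each $\psi_i$ is a joint eigenvector of $\mathfrak S$. Let $\mathcal E_i$ be the joint eigenspace containing $\psi_i$. These spaces are pairwise equal or orthogonal, and are invariant under every $O_j$ and under $U_0$.

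Assign $\mathcal E_i$ to the indices $i$ and $N+i$. Let $\mathfrak B'\subset\mathfrak B$ consist of the matrices whose entries vanish between indices with different spaces. For $\mathbf M\in(\mathfrak B')^K$, both $A_k$ and $A_k^\dagger$ preserve the subspace $\{X:x_i\in\mathcal E_i\text{ for all }i\}$. By (2), so does $F_k$. Every $X_k$ therefore lies in this subspace.

Consequently $\Phi$ maps the nonempty compact convex set $(\mathfrak B')^K$ into itself, and Brouwer's theorem gives a fixed point. At this point each $x_ix_i^\dagger$ commutes with $\mathfrak S$, and hence so do $\hat G_k$ and $U_k$. ∎

### 3. Proof of Corollary 1

The function $t\mapsto\mathcal L(e^{-tG}U)$ has slope $-\|G\|_2^2$ at zero, and its derivative is $4(1+L)\|G\|^2$-Lipschitz. Also, $\mathcal L$ is 2-Lipschitz in $U$. With $s=1/(4+4L)$, every $\varepsilon$-run therefore satisfies

$$
\mathcal L(U_{k+1})\le\mathcal L(U_k)-\tfrac s2\|G(U_k)\|_2^2+2\varepsilon.
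$$

Take $\varepsilon=s\zeta^2/8$. The loss falls by at least $s\zeta^2/4$ per step until $\|G\|_2\le\zeta$. Its range has length at most 2, so this happens within $1+8/(s\zeta^2)$ steps. Apply Theorem 1 and stop at the first such iterate. The last claim follows by substitution. ∎

## Appendix B: A gradient flow that tests equilibria

From here on, "polynomial" refers to the size $m$ of a game. Every parameter is a polynomial or inverse-polynomial quantity depending only on $m$. The notation $O(\cdot)$ may hide polynomial factors, but only ones fixed before the parameter it displays.

### 1. Preliminaries

For $R\in[0,1]^{m\times m}$, let $g_j(p)=(Rp)_j-p^{\mathsf T}Rp$. A probability vector $p$ is a *$\gamma$-equilibrium* if $g_j(p)\le\gamma$ for all $j$. Fix $\gamma=1/(64m)$, with $m$ a power of two.

Finding a $2\gamma$-equilibrium is PPAD-hard, by the following standard symmetrization. It is PPAD-hard to find a $1/m_0$-approximate Nash equilibrium of an $m_0\times m_0$ game $(R_1,R_2)$ with payoffs in $[0,1]$ [12, Theorem 1.2]. Duplicate strategies to reach a power of two, rescale the payoffs to $[\frac12,1]$, and set

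$$
R=\begin{pmatrix}0&R_1\\R_2^{\mathsf T}&0\end{pmatrix}.
$$

Suppose a $2\gamma$-equilibrium gives weights $\pi_1,\pi_2$ to the two blocks. Then $\max_j(Rp)_j\ge\frac14$ and $p^{\mathsf T}Rp\le2\pi_1\pi_2$, so $\pi_1\pi_2\ge\frac1{16}$. Under the normalized blocks, each player's regret is at most $2\gamma/(\pi_1\pi_2)\le32\gamma$. In the original scale this is at most $1/m$.

Let $T=8m^2$ and $\mathcal P=(\mathbb C^m)^{\otimes T}\otimes\mathbb C^{4^m}$. For a unitary $W$ on $\mathcal P$, define the commuting label projectors

$$
\Pi_{t,j}=W\,|j\rangle\langle j|_t\,W^\dagger.
$$

For $\mathbf j\in[m]^T$, let $S_{\mathbf j}$ be the spectral projector of $\sum_t\Pi_{t,j_t}$ onto $[0,T/(2m)]$. By Chernoff's bound, its rank is at most $e^{-m}\dim\mathcal P$.

We consider points $x=(\omega,w)$, with $\omega\in\mathcal P$ and $w$ a real vector of polynomial length. Gradients are normalized by $d\mathcal F[v]=2\,\mathrm{Re}\langle\nabla\mathcal F,v\rangle$. An *$\eta$-path* of $\mathcal F$ is an absolutely continuous curve satisfying

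$$
\dot x=-\nabla\mathcal F(x)+e,\qquad \int\|e\|\,d\tau\le\eta.
$$

Call $\mathcal F$ *shallow* on an open set $\Omega$ if it is the last entry of a polynomially long list of real quantities $\xi_l$ with these properties:

- Each $\xi_l$ equals $\langle\omega|\Pi|\omega\rangle$, $hh'$ or $1/h$. Here $\Pi$ is the identity or a label projector, and $h,h'$ are affine forms in $w$ and earlier entries, with polynomially bounded real coefficients.
- The dependency depth is constant.
- On $\Omega$, both $\|x\|$ and all the reciprocals are polynomially bounded.

All the $\xi_l(x)$ and their first derivatives are then polynomially bounded on $\Omega$.

### 2. The potential

Set $\kappa=1/(8m)$, $\alpha=\sqrt\gamma/6$ and $\beta=(2/\kappa)\ln(4/\alpha)$.

We need shallow approximations of functions of one variable. Consider a bounded nonnegative function with polynomially bounded support and Lipschitz constant. A Riemann sum of its Poisson integral approximates it uniformly to any inverse-polynomial error. This sum has polynomially many nonnegative terms $c_l/(\iota^2+(u-u_l)^2)$, with $\iota$ inverse polynomial.

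In this way choose $\varphi:\mathbb R\to[0,2]$ with

$$
\varphi\le\kappa\ \text{ on }[-1,\gamma/2],\qquad \varphi\ge1\ \text{ on }[\gamma,1].
$$

Next choose a small $\nu$ and put $\eta=\nu^4$. Let $w=(c,b_1,\dots,b_T)$, where $c\in\mathbb R$ is a clock and the $b_t\in\mathbb R^m$ are records. Write $p_{t,j}=\langle\omega|\Pi_{t,j}|\omega\rangle/\|\omega\|^2$. Round $t$ has three stages, which read the label distribution, amplify the record, and apply the feedback:

$$
\mathcal F_{t,1}=-2\nu\,b_t\cdot p_t,\qquad
\mathcal F_{t,2}=-2\ln(1/\nu)\|b_t\|^2,
$$

$$
\mathcal F_{t,3}=\beta\sum_{t'\le t}\sum_j\varphi\big(g_j(\nu b_{t'})\big)\,p_{t',j}.
$$

Divide $[0,3T]$ into consecutive unit intervals $I_{t,i}$. Let $\chi_{t,i}$ be a sum of the above kind that approximates the indicator of $I_{t,i}$ in $L^1[0,3T]$. Finally choose a small $\sigma$, and set

$$
\mathcal F=-\frac{2c}{\sigma}+\sum_{t,i}\chi_{t,i}(\sigma c)\,\mathcal F_{t,i}.
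$$

This function is shallow on

$$
\Omega=\{\tfrac12<\|\omega\|<2,\ \ \|b_t\|<2/\nu\text{ for all }t,\ \ |\sigma c|<3T+1\}.
$$

The starting point is $x^\circ=(|0\rangle,0)$.

### 3. Analysis of the flow

**Lemma 2 (Inexact imaginary-time evolution).** Let $0\le H\le2T$. Suppose a unit vector obeys $\dot\phi=-\beta(H-E)\phi+e$ on $[0,1]$, where $E=\langle\phi|H|\phi\rangle$ and $\int\|e\|\le\min\{\alpha/2,\kappa/(4T)\}$. If $\phi(0)$ has amplitude at least $\alpha$ on $\{H\le E_1\}$, then $\phi(1)$ has amplitude at most $\alpha$ on $\{H>E_1+3\kappa\}$.

*Proof.* While $E\ge E_1+\kappa$, the first amplitude satisfies $\dot a_-\ge\beta\kappa a_--\|e\|$. If this lasted until time $\frac12$, we would have $a_-\ge e^{\beta\kappa/2}\alpha/2=2$, which is impossible. So $E<E_1+\kappa$ at some time in $[0,\frac12]$.

Since $\dot E\le4T\|e\|$, we have $E\le E_1+2\kappa$ on $[\frac12,1]$. There the second amplitude satisfies $\dot a_+\le-\beta\kappa a_++\|e\|$, so $a_+(1)\le\alpha/4+\alpha/2$. ∎

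**Proposition 1.** The parameters can be chosen so that the following holds for every $W$. Let $x(\tau)$ start within $\eta$ of $x^\circ$, and let it be an $\eta$-path of $\mathcal F$ until it leaves $\Omega$ or reaches time $3T$. Then it stays in $\Omega$, and at time $3T$ at least one of the following holds:

(i) some $\nu b_t$ is within distance $\gamma/(6m)$ of a $\gamma$-equilibrium;

(ii) $\|S_{\mathbf j}\omega\|^2\ge\frac12$ for some $\mathbf j$.

*Proof.* The estimates below hold up to the first exit from $\Omega$. They keep $x$ strictly inside $\Omega$, so no exit occurs.

*The clock.* The equation for $c$ gives $\sigma c(\tau)=\tau+O(\sigma)$. The gradients of the $\mathcal F_{t,i}$ are bounded on $\Omega$ independently of the $\chi_{t,i}$ and of $\sigma$. Choose the $\chi_{t,i}$ accurately enough, and then $\sigma$ small enough. The remaining variables then follow $-\nabla\mathcal F_{t,i}$ on each $I_{t,i}$, with total integrated error at most $2\eta$. Each $\mathcal F_{t,i}$ is invariant under rescaling $\omega$, so $\|\omega\|=1+O(\eta)$.

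*The records.* Let $\hat p_t$ be the value of $p_t$ when round $t$ begins. Until then, $\|b_t\|\le3\eta$.

- In stage 1, $\dot b_t=\nu p_t$ up to the error, and the force on $\omega$ is $O(\nu\|b_t\|)=O(\nu^2)$. The stage ends with $b_t=\nu\hat p_t+O(\nu^3)$.
- Stage 2 multiplies $b_t$ by $\nu^{-2}$, up to an error $O(\nu^{-2}\eta)$. It exerts no force on $\omega$.
- All later forces on $b_t$ are $O(\nu)$.

Hence, from the end of stage 2 onward,

$$
\nu b_t=\hat p_t+O(\nu^2).\tag{6}
$$

If some $\hat p_t$ is a $\gamma$-equilibrium, then (i) holds for small $\nu$. Assume from now on that none is.

*The feedback.* Put $H_0=0$ and

$$
H_t=\sum_{t'\le t}\sum_j\varphi(g_j(\hat p_{t'}))\,\Pi_{t',j}.
$$

By (6), during stage 3 of round $t$ the vector $\phi=\omega/\|\omega\|$ obeys the equation of Lemma 2 with $H=H_t$ and integrated error $O(\nu^2)$. We claim that after round $t$ its amplitude on $\{H_t>4\kappa t\}$ is at most $\alpha$. This is trivial for $t=0$.

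Let $\mathcal J=\{j:g_j(\hat p_t)\le\gamma/2\}$. The numbers $g_j(\hat p_t)$ are at least $-1$ and have mean zero under $\hat p_t$, so $\hat p_t(\mathcal J)\ge\gamma/3$. Consider the subspace on which label $t$ lies in $\mathcal J$ and $H_{t-1}\le4\kappa(t-1)$. By induction, when stage 3 begins the amplitude on this subspace is at least

$$
\sqrt{\gamma/3}-\alpha-O(\nu^2)\ge\alpha.
$$

On this subspace $H_t\le4\kappa(t-1)+\kappa$, so Lemma 2 proves the claim.

Finally, choose $j_t$ with $g_{j_t}(\hat p_t)>\gamma$. Then $H_T\ge\sum_t\Pi_{t,j_t}$, and these two operators commute. Since $4\kappa T=T/(2m)$, the claim gives $\|S_{\mathbf j}\phi\|^2\ge1-\alpha^2$. This proves (ii). ∎

## Appendix C: Linear losses simulate shallow potentials

Let $\mathcal F$ be shallow on $\Omega$, and let $x^\circ\in\Omega$. We choose a small $\delta$, then a large $\Gamma$, and finally $s$ and $\varepsilon$. In this appendix $O(\cdot)$ hides factors independent of all four, while $O_\delta(\cdot)$ may also hide powers of $1/\delta$.

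### 1. The training problem

Allow $w$ and $\xi$ to be independent complex variables, and use homogeneous coordinates

$$
z=z_0\,(1,\ \delta\omega,\ \delta w,\ \delta^2\xi),\qquad x(z)=(\omega,\mathrm{Re}\,w).
$$

Impose $\mathrm{Im}\,w=0$ and $\mathrm{Im}\,\xi=0$. For each $l$, also impose the appropriate one of

$$
\mathrm{Re}\,\xi_l=\langle\omega|\Pi|\omega\rangle,\qquad \mathrm{Re}\,\xi_l=\mathrm{Re}(\bar hh'),\qquad \mathrm{Re}(\bar h\xi_l)=1.
$$

After multiplication by $|z_0|^2$, these conditions read $\langle z|B_a|z\rangle=0$ for Hermitian operators $B_1,\dots,B_{r-1}$. Rescale them by a common inverse-polynomial factor so that $\sum_a\|B_a\|\le\delta\le\frac12$.

Define the Hermitian operator $\Theta$ by $\langle z|\Theta|z\rangle=\delta^2|z_0|^2\,\mathrm{Re}\,\xi_{\rm last}$. It has norm $\frac12$. Let $z^\circ$ be the unit vector with $z_0>0$ that satisfies the constraints and has $x(z^\circ)=x^\circ$.

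Set $E_a=1+B_a$ for $a\ge1$, and $E_0=1-\sum_aB_a$. Let $Jz$ be the matrix with columns $\sqrt{E_a}\,z\otimes|a\rangle$, for $a=0,\dots,r-1$, embedded in an $n$-qubit space. Since $\sum_aE_a=r$, the linear map $J$ satisfies $J^\dagger J=r$. On $2^n\times r$ matrices, define the Hermitian map

$$
\mathsf H=\Gamma\,(1-JJ^\dagger/r)+J\Theta J^\dagger/r.
$$

Let $c_i$ run over the $N=r^2$ vectors $|a\rangle$, $(|a\rangle+|a'\rangle)/\sqrt2$ and $(|a\rangle+i|a'\rangle)/\sqrt2$, with $a<a'$. Their projectors form a basis of the Hermitian $r\times r$ matrices. Therefore

$$
\mathsf H(V)=\sum_i\tilde O_iVc_ic_i^\dagger
$$

for Hermitian $\tilde O_i$ of norm at most some $\Gamma'=O(\Gamma)$.

Given an isometry $V^\circ$, take the training states $\psi_i=V^\circ c_i$, the observables $O_i=\tilde O_i/\Gamma'$, the linear loss, and $U_0=1$. With $V=UV^\circ$, the loss equals $\langle V,\mathsf HV\rangle/(N\Gamma')$.

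**Proposition 2.** There are polynomial $1/\delta$, $\Gamma$, $1/s$, $K$ and $1/\varepsilon$ with the following property. If $\|V^\circ-Jz^\circ\|_2\le1/\Gamma$, then every $\varepsilon$-run determines a curve $z(\tau)$ such that:

- $x(z(\tau))$ starts within $\eta$ of $x^\circ$ and is an $\eta$-path of $\mathcal F$ until it leaves $\Omega$ or reaches time $3T$;
- if it reaches time $3T$, then $|z_0|\ge\frac12$ and $U_KV^\circ=Jz+O(\Gamma^{-1/2})$ at that time.

The parameter $\Gamma$ may be taken to be any sufficiently large polynomial.

### 2. Proof of Proposition 2

*Step 1: continuous time.* Put $\Delta\tau=s/(N\Gamma')$, choosing $s$ so that $K=3T/\Delta\tau$ is an integer. Write $U_{k+1}=e^{\Xi_k}e^{-sG(U_k)}U_k$, with $\Xi_k$ anti-Hermitian and $\|\Xi_k\|\le2\varepsilon$. At time $(k+\theta)\Delta\tau$, interpolate by $e^{\theta\Xi_k}e^{-\theta sG(U_k)}U_k$. The isometry $V(\tau)$ then satisfies

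$$
\dot V=-\mathsf H(V)+V\Lambda+\mathsf e,\qquad \Lambda=\mathsf H(V)^\dagger V,\tag{7}
$$

where $\|\mathsf e\|_2=O(\Gamma^2\Delta\tau+\varepsilon/\Delta\tau)$. Choose $s$ and then $\varepsilon$ so that $\|\mathsf e\|_2\le\Gamma^{-2}$.

Let $\vartheta=\|\mathsf H(V)-V\Lambda\|_2$. Decompose $V=Jz+D$ with $z=J^\dagger V/r$. Then $\|z\|\le1$, $\|\dot z\|\le\vartheta+\Gamma^{-2}$ and $\mathsf H(V)=\Gamma D+J\Theta z$. Also $\|z(0)-z^\circ\|\le1/\Gamma$, which gives the required initial condition.

We work until time $3T$, or until $x=x(z)$ leaves $\Omega$, or until $|z_0|=\frac12$, whichever comes first.

*Step 2: energy estimates.* The rescaled gradient is $\tilde G=\mathsf H(V)V^\dagger-V\mathsf H(V)^\dagger$. It satisfies

$$
2\,\mathrm{Re}\langle\mathsf HV,\tilde GV\rangle=\|\tilde G\|_2^2\ge\|\tilde GV\|_2^2=\vartheta^2.
$$

Therefore

$$
\frac d{d\tau}\Big(\Gamma\|D\|_2^2+r\langle z|\Theta|z\rangle\Big)\le-\vartheta^2+O(1/\Gamma).\tag{8}
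$$

Initially $\Gamma\|D\|_2^2\le1/\Gamma$, so $\Gamma\|D\|_2^2=O(1)$ throughout. The columns of $V$ are unit vectors, which gives

$$
\|z\|^2=1+O(\Gamma^{-1/2}),\qquad \langle z|B_a|z\rangle=O(\Gamma^{-1/2}).
$$

By induction on the dependency depth, $\mathrm{Im}\,w$ and $\xi-\xi(x)$ are $O_\delta(\Gamma^{-1/2})$. It follows that $|z_0|^2=1-O(\delta^2)$, so $|z_0|$ never reaches $\frac12$. It also follows that $\langle z|\Theta|z\rangle=O(\delta^2)$. Integrating (8) and applying Cauchy–Schwarz now yields

$$
\int\vartheta^2\,d\tau=O(\delta^2),\qquad \int\vartheta\,d\tau=O(\delta).\tag{9}
$$

*Step 3: the multipliers.* Apply $J^\dagger/r$ to (7). The columns of $Jz$ lie in orthogonal sectors, so only the diagonal of $\Lambda$ contributes to $J^\dagger((Jz)\Lambda)$. We obtain

$$
\dot z=-\Theta z+\lambda z+\sum_{a\ge1}\lambda_aB_az+O\big(\Gamma^{-1/2}(1+\|\Lambda\|)\big),\tag{10}
$$

where $\lambda=\mathrm{Tr}\,\Lambda/r$ and $\lambda_a=(\Lambda_{aa}-\Lambda_{00})/r$. We bound the parts of $\Lambda$ in turn.

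- Since $\Lambda^\dagger-\Lambda=V^\dagger(\mathsf H(V)-V\Lambda)$, its norm is at most $\vartheta$. In particular, $|\mathrm{Im}\,\lambda_a|\le\vartheta$.
- We have $\Lambda+\Lambda^\dagger=\Gamma(D^\dagger V+V^\dagger D)+O(1)$. Both $V^\dagger V$ and $(V-D)^\dagger(V-D)$ are diagonal, so $D^\dagger V+V^\dagger D$ agrees with $D^\dagger D$ off the diagonal. The off-diagonal entries of $\Lambda+\Lambda^\dagger$ are therefore $O(1)$.
- Pairing (10) with $z$ gives $\lambda=O(\vartheta+\delta^2+\Gamma^{-1/2}\|\Lambda\|)$.
- The vectors $B_az$ are the gradients of the constraints. The Jacobian of the constraints in the variables $(\mathrm{Im}\,w,\mathrm{Im}\,\xi,\mathrm{Re}\,\xi)$ is square and block triangular, with a constant number of blocks. Its diagonal blocks are diagonal, with entries $1$ or $\mathrm{Re}\,h$ times a common factor. Its inverse is thus $O_\delta(1)$, and (10) gives

$$
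\max_a|\mathrm{Re}\,\lambda_a|\le O_\delta(1)\,\Big\|\sum_a(\mathrm{Re}\,\lambda_a)B_az\Big\|=O_\delta(1+\vartheta+\Gamma^{-1/2}\|\Lambda\|).
$$

Together these give $\|\Lambda\|=O_\delta(1+\vartheta+\Gamma^{-1/2}\|\Lambda\|)$. For large $\Gamma$ we conclude that

$$
\|\Lambda\|=O_\delta(1+\vartheta),\qquad \lambda=O(\vartheta+\delta^2).
$$

*Step 4: the reduced equation.* Let $v$ be a unit vector in the space of $x$, and put $u=z_0(0,\delta v,\delta^2d\xi[v])$. Then $\|u\|=O(\delta)$ and $\langle u|z\rangle=O(\delta^2)$. Direct computation gives

$$
\mathrm{Re}\langle u|\dot z\rangle=\delta^2|z_0|^2\,\mathrm{Re}\langle v,\dot x\rangle+O(\delta^2\|\dot z\|),
$$

$$
\mathrm{Re}\langle u|\Theta z\rangle=\delta^2|z_0|^2\,\mathrm{Re}\langle v,\nabla\mathcal F(x)\rangle.
$$

The vector $u$ is tangent to the constraint set at $z_0(1,\delta x,\delta^2\xi(x))$, and this point is within $O_\delta(\Gamma^{-1/2})$ of $z$. Hence $\mathrm{Re}\langle u|B_az\rangle=O_\delta(\Gamma^{-1/2})$. The imaginary parts of the $\lambda_a$ contribute at most $\vartheta\|u\|\sum_a\|B_a\|=O(\delta^2\vartheta)$.

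Pair (10) with $u$, take real parts, and divide by $\delta^2|z_0|^2$. Since $v$ was arbitrary,

$$
\|\dot x+\nabla\mathcal F(x)\|=O(\vartheta+\delta^2)+O_\delta(\Gamma^{-1/2})(1+\vartheta).
$$

By (9), the integral of the right-hand side is $O(\delta)$ for large $\Gamma$. This is at most $\eta$ for small $\delta$. ∎

## Appendix D: Hardness of compilation

### 1. Short circuits miss the hidden subspaces

For $y\in[m]^T$, let $\Pi_y=\prod_t\Pi_{t,y_t}$. A *label gate* has the form $\sum_y\Pi_y\otimes u(y)$, where the unitaries $u(y)$ do not depend on $W$. The next proof combines the hybrid argument of Ref. [9] with counting classical descriptions against a Haar-random oracle, as in Ref. [18].

**Lemma 3.** Let $q$ be a polynomial. Fix at most $2^q$ circuits, each starting from a fixed state and consisting of at most $q$ label gates and arbitrary $W$-independent operations. With probability $1-o(1)$ over Haar-random $W$, none of their outputs has weight at least $1/q$ on any $S_{\mathbf j}$.

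*Proof.* Fix one circuit, purified, and one $\mathbf j$. Define a second labeling of the basis of $\mathcal P$ by distributing the basis vectors of $S_{\mathbf j}$ as evenly as possible among the labels outside $S_{\mathbf j}$. Each of those labels had $4^m$ vectors and receives at most $2e^{-m}4^m+1\le3e^{-m}4^m$ more.

Run the circuit with the new labels. This run is unchanged if $W$ is multiplied on the right by a unitary preserving each new label space. Averaging over such unitaries turns $S_{\mathbf j}$ into an operator of norm at most $3e^{-m}$. So every intermediate state $\phi'$ of the modified run satisfies $\mathbb E\|S_{\mathbf j}\phi'\|^2\le3e^{-m}$, whichever register $S_{\mathbf j}$ acts on.

The original and modified gates agree on the range of $1-S_{\mathbf j}$. Replacing them one at a time shows that the true output $\phi$ satisfies

$$
\mathbb E\|S_{\mathbf j}\phi\|\le(2q+1)\sqrt3\,e^{-m/2}.
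$$

This amplitude is a $(2q+1)$-Lipschitz function of $W$ in the Hilbert–Schmidt norm. On $U(d)$, an $L_0$-Lipschitz function exceeds its mean by $t$ with probability at most $\exp(-(d-2)t^2/(24L_0^2))$ [19, Theorem 5.17]. Here $d\ge4^m$, so a union bound over the $2^qm^T$ choices completes the proof. ∎

### 2. Proof of Theorem 2

Given a game $R$, apply Proposition 2 to the potential of Appendix B. Take $W$ to be Haar random for now.

*Implementing the oracles.* Store $z$ in $\mathcal P\otimes\mathbb C^2$. One value of the extra qubit holds the component in $\mathcal P$. The other holds the polynomially many scalar coordinates, on fixed basis vectors.

Each $B_a$ is a function of the labels on the first part and a known matrix on the scalars. So each $O_i$ acts on the first part as a polynomial-size matrix computable from the labels. On the second part it is a known polynomial-size matrix, extended by a multiple of the identity. Thus $e^{-itO_i}$, with or without control, is a label gate times a $W$-independent unitary. Both factors can be implemented efficiently to any inverse-polynomial error, using $W$ and $W^\dagger$.

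With probability $1-o(1)$, all the numbers $\langle0|\Pi_{t,j}|0\rangle$ are within $2^{-m}$ of $1/m$, by Chebyshev's inequality. Using the value $1/m$, we can then prepare $z^\circ$ to exponentially small error without knowing $W$.

Controlled on $a$, apply a block-encoding of $\sqrt{E_a}/2$ to this state, with one ancilla that we count among the $n$ qubits. The success amplitude is exponentially close to $\frac12$. One round of amplitude amplification therefore gives $\sqrt{E_a}z^\circ\otimes|a\rangle$ to exponentially small error.

Define the columns of $V^\circ$ to be the exact outputs of this circuit. They are orthonormal, and $\|V^\circ-Jz^\circ\|_2\le1/\Gamma$ for large $m$. Each training state is prepared with a constant number of label gates.

*Extracting an equilibrium.* Run the assumed compiler, and suppose it succeeds. Apply its circuit to the training state $V^\circ|0\rangle$. By Propositions 1 and 2, the output is within $\varepsilon+O(\Gamma^{-1/2})$ of the state $\sqrt{E_0}\,z\otimes|0\rangle$, where $x(z)$ satisfies (i) or (ii).

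In case (ii), the output has weight at least $\delta^2/20$ on some $S_{\mathbf j}$. Indeed, $E_0\ge\frac12$ commutes with $S_{\mathbf j}$ on the $\mathcal P$ component, $|z_0|\ge\frac12$, and we may take $\varepsilon$ and $\Gamma^{-1/2}$ much smaller than $\delta^2$.

Apply Lemma 3 to all circuit descriptions within the compiler's output length. It excludes case (ii), except with probability $o(1)$. So case (i) holds.

The circuit can be run repeatedly, so we can perform tomography on its scalar coordinates. After undoing the known matrix $\sqrt{E_0}$ there, we obtain $|z_0|^2$ and $\delta|z_0|^2w$. For large $\Gamma$ and small $\varepsilon$, this determines every $\nu b_t$ to within $\gamma/(6m)$.

Project the estimates onto the simplex. Each $g_j$ is 3-Lipschitz there in the $\ell_1$ norm, so one of the projected estimates is a $2\gamma$-equilibrium. We identify it by evaluating the $g_j$. The whole procedure succeeds with probability at least $2/3-o(1)$.

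*Removing the Haar unitary.* The procedure makes a polynomial number $q'$ of calls to $W$ and $W^\dagger$. Its success probability is a polynomial of bidegree $(q',q')$ in the entries of $W$ and $\overline W$, and the absolute values of its coefficients sum to at most $2^{\mathrm{poly}(m)}$.

Local random circuits reproduce every such Haar moment to error $\epsilon'$, with size polynomial in the number of qubits, $q'$ and $\log(1/\epsilon')$ [20]. Draw $W$ from these circuits, with a sufficiently small $\epsilon'=2^{-\mathrm{poly}(m)}$. We obtain an oracle-free quantum polynomial-time algorithm that finds a $2\gamma$-equilibrium with probability at least $\frac12$ for large $m$. Solutions can be checked, so repetition amplifies this probability. The problem solved is PPAD-hard by Appendix B.1. ∎

### 3. Proof of Corollary 2

In the reduction, $n$, $N$, $K$, $s$ and $\varepsilon$ depend only on $m$. Hard-wire the corresponding circuit in place of the compiler's output. The same argument then gives polynomial-size quantum circuits for a PPAD-hard problem. ∎
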